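# THE FIRST-IN-LAST-OUT CRISS-CROSS ALGORITHM CAN CYCLE ON A NONDEGENERATE LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper we disprove Zhang's theorem that the first-in-last-out criss-cross algorithm for linear programming is finite. The algorithm leaves two choices open: the choice among variables that have never been pivoted, and the choice between the two variables of one pivot. We construct a nondegenerate linear program with 14 equations and 28 variables on which it cycles, when the first choice follows a suitable list and the second is made by smallest subscript. We also show that one convention for the second choice restores finiteness, and that the most-often-selected-variable algorithm needs no such convention.

## 1 Introduction

In this paper we reconsider the finiteness of criss-cross algorithms that select their pivots from the pivot history. Our main result is that the first-in-last-out/last-out-first-in (FILO/LOFI) algorithm of Zhang [10] is not finite as stated.

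Pivoting without primal or dual feasibility goes back to Zionts [11]. Chang [3], Terlaky [7] and Wang [8] made the method finite with a smallest subscript rule like that of Bland [2]; see the survey [6]. Zhang [10] replaced the subscripts by two rules that he had earlier proposed for the simplex method [9]. One prefers the variable pivoted most recently, and the other the variable pivoted most often. The rules were later used for quadratic programming [1]. They are standard examples of the s-monotone index selection rules [5], for which finiteness of the criss-cross algorithm is stated in [4].

Every pivot moves two variables, so these two are equally recent. According to [10], a tie between them may be broken arbitrarily. However, inequality (4.7) of [10] assumes that when a variable is selected again, its partner in the earlier pivot is feasible. A tie is precisely the situation in which this fails.

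We show that no other proof can close this gap. Our example cycles even when these ties are broken by smallest subscript. Unlike cycling in the simplex method, it does not depend on degeneracy, and it survives all small changes of the right-hand side and the objective. It applies to any later formulation that leaves the same choices open. The tools are the orthogonality relations used in [10]. They determine several bases that the run must visit, so that most of the pivots need not be traced.

Section 2 fixes the notation, and Section 3 states the algorithm and the results. Section 4 describes the example and Section 5 proves that it cycles. The finite variants are treated in Section 6. Section 7 contains final remarks.

## 2 Notation

Consider the linear program

$$\text{(P)}\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. We identify variables with their indices. A *dual slack vector* is a vector $s=c-A^Ty$ of arbitrary sign. For a basis $B$, let $x(B)$ be the basic solution and $s(B)$ the vector of reduced costs, both of length $n$. The dictionary of $B$ is

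$$x_i=x(B)_i-\sum_{j\notin B}\bar a_{ij}x_j\quad(i\in B),\qquad c^Tx=c^Tx(B)+\sum_{j\notin B}s(B)_jx_j. \tag{2.1}$$

The *value* of a variable $v$ at $B$ is $x(B)_v$ if $v\in B$, and $s(B)_v$ otherwise. A variable is *infeasible* if its value is negative. The program is *nondegenerate* if no variable has value zero at any basis.

For $j\notin B$, the *direction* $p(B,j)$ is the null vector of $A$ with entry $1$ at $j$ and $0$ at the other nonbasic variables. For $i\in B$, let $d(B,i)$ be the row of $A_B^{-1}A$ belonging to $i$. Any two bases satisfy

$$\begin{aligned}
&s(B)^Tx(B')+s(B')^Tx(B)=0, && s(B)^Tp(B',j)=s(B')_j,\\
&d(B,i)^Tx(B')=x(B)_i, && d(B,i)^Tp(B',j)=0.
\end{aligned}\tag{2.2}$$

The *candidates* for a basic variable $i$ are the nonbasic $j$ with $\bar a_{ij}<0$. The candidates for a nonbasic variable $j$ are the basic $i$ with $\bar a_{ij}>0$, that is, those which decrease along $p(B,j)$.

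A variable *moves* when it enters or leaves the basis. It is *newer* than another variable if its last move is strictly later.

## 3 The FILO/LOFI criss-cross method

The following is Algorithm A2 of [10].

**FILO/LOFI criss-cross algorithm (A2)**

**Step 0** Take any basis.

**Step 1** If no variable is infeasible, stop: the basis is optimal. Otherwise select an infeasible variable whose last move is latest. This is the *active* variable.

**Step 2** If the active variable has no candidate, stop: (P) or its dual is infeasible. Otherwise select the candidate whose last move is latest. This is the *passive* variable. Exchange the two variables and return to Step 1.

If none of the eligible variables has ever moved, the choice is free. To make these choices *by an initial list* means to assign distinct fictitious move times before the start. In Step 1 there may also be a *tie* between two variables that last moved in the same pivot. This choice is free as well.

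Algorithm A3 of [10] selects in both steps an eligible variable that has moved most often, with arbitrary tie-breaking.

**Theorem 3.1** *There is a nondegenerate rational linear program with $m=14$ and $n=28$ that has an optimal solution and on which A2 cycles. The cycling run starts from a suitable basis and initial list, and breaks every tie by smallest subscript.*

Hence Theorem 4.1 of [10] is false. The following statements remain true.

**Theorem 3.2** *If every tie is broken in favour of the variable that was passive in the common pivot, then A2 makes fewer than $2^{n+1}$ pivots. Algorithm A3 is finite under arbitrary tie-breaking.*

## 4 The example

We first give a self-dual program with 22 variables, called the *core*, and then add six variables. We choose a sufficiently small rational $\eta>0$, and after it a sufficiently small rational $\varepsilon>0$.

### 4.1 The core

The variables are $p_j,q_j,r_j$ for $j\in\mathbb Z_4$, and $a,k,w,e,g,a^*,k^*,w^*,e^*,g^*$. Write $t=p_1+p_3$ and $q=q_0+q_2$. We minimize

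$$F=20t+17k^*+79w^*+160a+140e+6440g+87q+51\eta(r_1+r_3)$$

over the nonnegative solutions of

$$\begin{aligned}
p_0&=20-p_1+p_3+k^*-w^*-2a-e+202g-30q_0-10q_2,\\
p_2&=20+p_1-p_3+k^*-w^*-2a-e+202g-10q_0-30q_2,\\
k&=17-t+a+e-401g-12q,\\
w&=79+t-2e+400g+12q,\\
r_0&=51\eta-50q_0-q_2,\\
r_2&=51\eta-q_0-50q_2,\\
a^*&=160+2t-k^*+2e+801g+10q,\\
e^*&=140+t-k^*+2w^*-2a+403g,\\
g^*&=6440-202t+401k^*-400w^*-801a-403e-4011q,\\
q_1&=87+30p_1+10p_3+12k^*-12w^*-10a+4011g+50r_1+r_3,\\
q_3&=87+10p_1+30p_3+12k^*-12w^*-10a+4011g+r_1+50r_3.
\end{aligned}\tag{4.1}$$

Let $\pi$ be the permutation that adds $1$ to every subscript and exchanges each of $a,k,w,e,g$ with its starred version. The constant in row $i$ of (4.1) is the cost of $\pi i$ and of $\pi^{-1}i$. The coefficient in row $\pi j$ and column $\pi i$ is minus the coefficient in row $i$ and column $j$. Therefore renaming by $\pi$ exchanges the solutions of the equations with the dual slack vectors.

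For a basis $B$, put $B^\pi=\{\pi v: v\notin B\}$. The value of $\pi v$ at $B^\pi$ equals the value of $v$ at $B$, and candidates correspond to candidates.

Table 1 specifies five bases and their values. Parentheses mark nonbasic variables. Entries containing $\eta$ are exact. The others are limits as $\eta\to0$, with nonintegers rounded. At $S$ the exact limits include $p_1=-7713/128$, $p_3=99/128$, $s_{p_2}=135/16$, $s_{q_3}=27/32$ and $s_{a^*}=25/16$.

**Table 1.** Values at five bases of the core.

| | $O$ | $B_1$ | $T$ | $R$ | $S$ |
|---|---|---|---|---|---|
| $p_0$ | (−60) | 291 | 690 | 120 | 122.06 |
| $p_1$ | 18 | −79 | −345 | −60 | −60.26 |
| $p_2$ | 36 | 133 | (7) | (18) | (8.44) |
| $p_3$ | (120) | (0) | (14) | (36) | 0.77 |
| $q_0$ | η | η | (1) | (257) | (155.75) |
| $q_1$ | 617 | −1323 | −6642.335 | −1233 | −1220.63 |
| $q_2$ | η | η | (141) | (617) | (324.5) |
| $q_3$ | 257 | 257 | 257.665 | −33 | (0.84) |
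| $r_0$ | (24.66) | (3) | 51η | 51η | 51η |
| $r_1$ | (51η) | (51η) | (51η) | (51η) | (−0.84) |
| $r_2$ | (0.17) | (3) | 51η | 51η | 51η |
| $r_3$ | (51η) | (51η) | (51η) | (51η) | (−42.19) |
| $a$ | 1 | −96 | −95.335 | (196) | (185.31) |
| $a^*$ | 196 | 2 | 2.665 | (1) | (1.56) |
| $k$ | (40) | (160) | (174) | 77 | 76.48 |
| $k^*$ | (77) | (17) | (10) | 40 | 41.03 |
| $w$ | 97 | (180) | (187) | 19 | 19.52 |
| $w^*$ | (19) | (79) | (86) | (97) | (97.56) |
| $e$ | (40) | (340) | (347) | (156) | (145.31) |
| $e^*$ | 156 | 253 | 253.665 | 40 | 39.48 |
| $g$ | (34600) | (−1400) | 0.665 | (2003) | (99.78) |
| $g^*$ | 2003 | 99294 | 152493.335 | 34600 | 34909.38 |

The bases $T$ and $R$ are dual feasible, with objective values $-17871$ and $-520$.

Table 2 lists five null vectors of (4.1):

$$\begin{aligned}
&D_1=3p(O,p_0),\qquad D_2=p(B_1,g)=-200\,p(T,p_2),\\
&D_3=-100\,p(T,q_0),\qquad D_4=-100\,p(T,q_2),\qquad D_5=-3p(R,a^*).
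\end{aligned}\tag{4.2}$$

**Table 2.** The vectors (4.2). Entries not shown are zero.

| | $D_1$ | $D_2$ | $D_3$ | $D_4$ | $D_5$ |
|---|---|---|---|---|---|
| $p_0$ | 3 | 600 | 8400 | 12400 | 2 |
| $p_1$ | −1 | −400 | −3200 | −7200 | −1 |
| $p_2$ | 1 | −200 | | | |
| $q_0$ | | | −100 | | |
| $q_1$ | −20 | −7999 | −51989 | −131979 | −18 |
| $q_2$ | | | | −100 | |
| $q_3$ | | 1 | 12011 | 12021 | 2 |
| $r_0$ | | | 5000 | 100 | |
| $r_2$ | | | 100 | 5000 | |
| $a$ | −1 | 1 | 11 | 21 | |
| $a^*$ | −2 | 1 | 1411 | 1421 | −3 |
| $k,\ k^*$ | | | | | 1 |
| $w$ | −1 | | | | −1 |
| $e^*$ | 1 | 1 | 1211 | 1221 | −2 |
| $g$ | | 1 | 11 | 21 | |
| $g^*$ | 1003 | 79999 | 1038689 | 1838679 | 603 |
| cost | −180 | −1400 | −100 | −14100 | −3 |

Both tables can be checked by substitution in (4.1). For the reduced costs, first rename by $\pi$.

### 4.2 Six twins

We now give each of $g,w^*,e,g^*,w,e^*$ a *twin*, marked by a hat. The twins force these variables to move at the right times. Put

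$$\ell=4k+4w^*+400q-307,\qquad \mu=\eta-q,$$

and add the equations

$$\hat g=g-\varepsilon\ell,\qquad \hat w^*=w^*-\varepsilon\ell,\qquad \hat e=e-\varepsilon\mu. \tag{4.3}$$

With $\sigma=\hat g^*+\hat w$, make the following replacements throughout (4.1) and $F$:

$$\begin{aligned}
&g^*\to g^*+\hat g^*,\qquad w\to w+\hat w-4\varepsilon\sigma,\qquad e^*\to e^*+\hat e^*,\\
&k^*\to k^*-4\varepsilon\sigma,\qquad q_j\to q_j-400\varepsilon\sigma+\varepsilon\hat e^*\quad(j=1,3).
\end{aligned}\tag{4.4}$$

Finally add $307\varepsilon\sigma-\varepsilon\eta\,\hat e^*$ to the objective. The resulting program (E) has 14 independent equations and 28 variables. Extend $\pi$ by $\pi\hat v=\widehat{\pi v}$.

Program (E) has the same symmetry as the core. To see this, write (4.3) as $y=Gx+f$, where $x$ collects the core variables. Let $G_*$ be $G$ with its columns renamed by $\pi$, and put $z=(\hat g^*,\hat w,\hat e^*)$. Then (E) requires $x+G_*^Tz$ to solve (4.1), and its objective is $F(x+G_*^Tz)+f^Tz$.

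The nonzero columns of $G$ belong to $g,w^*,e,k,q_0,q_2$. This set is disjoint from its image under $\pi$, so $G_*G^T=0$. Consequently $(s_x,s_y,s_z)$ is a dual slack vector of (E) exactly when $s_x+G^Ts_y$ is one of the core and $s_z=G_*s_x+f$. These are the primal conditions renamed by $\pi$. In particular,

$$s_{\hat g^*}=s_{g^*}-\varepsilon\ell^*,\qquad s_{\hat w}=s_w-\varepsilon\ell^*,\qquad s_{\hat e^*}=s_{e^*}-\varepsilon\mu^*, \tag{4.5}$$

where $\ell^*=4s_{k^*}+4s_w+400(s_{q_1}+s_{q_3})-307$ and $\mu^*=\eta-s_{q_1}-s_{q_3}$.

We extend the bases of Table 1 to (E) as in Table 3, keeping their names.

**Table 3.** Basic members of the six pairs.

| basis | signs of $\ell,\mu,\ell^*,\mu^*$ | basic members |
|---|---|---|
| $O$ | − − + + | $\hat g,\ \hat w^*,\ \hat e,\ \hat g^*,\ \hat w,\ \hat e^*$ |
| $B_1$ | − − + + | $\hat g,\ \hat w^*,\ \hat e,\ \hat g^*,\ \hat e^*$ |
| $T$ | − + + + | $g,\ \hat g,\ \hat w^*,\ e,\ \hat g^*,\ \hat e^*$ |
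| $R$ | + + − + | $g,\ w^*,\ e,\ g^*,\ w,\ \hat e^*$ |
| $S$ | − + + − | $\hat g,\ \hat w^*,\ e,\ \hat g^*,\ \hat w,\ e^*$ |
| $O^\pi$ | + + − − | $g,\ w^*,\ e,\ g^*,\ w,\ e^*$ |

At $\varepsilon=0$ the construction only duplicates three inequalities and three columns. Hence these sets are bases, and their dictionaries converge to those of the core as $\varepsilon\to0$. If exactly one member of a pair is basic, one value in that pair tends to zero. By (4.3), (4.5) and the signs in Table 3, this value is positive. Thus the infeasible variables of (E) are

$$\begin{array}{lll}
O:\ p_0;\quad & B_1:\ g,a,q_1,p_1;\quad & T:\ a,q_1,p_1;\\
R:\ q_3,q_1,p_1;\quad & S:\ r_3,r_1,q_1,p_1;\quad & O^\pi:\ p_1.
\end{array}\tag{4.6}$$

All other values at these bases are positive, except that of $p_3$ at $B_1$. That value is zero, because its direction is the null vector

$$(p_0,p_1,p_2,p_3,q_1,q_3)=(2,-1,-2,1,-20,20), \tag{4.7}$$

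which has no other nonzero entries and has cost zero.

From now on $D_1,\dots,D_5$ are the corresponding vectors (4.2) in (E). We take $D_2=p(B_1,g)$, which is still a negative multiple of $p(T,p_2)$. The nonzero entries of Table 2 keep their signs, and an entry for $w,e^*$ or $g^*$ belongs to the basic member of its pair. The entries at $q_0,q_2,r_0,r_2$ are unchanged. Those in the pairs of $g,w^*,e$ follow from (4.3).

We allow a final perturbation of $b$ and $c$, small enough to preserve the finitely many strict inequalities used in the proof. Such a program is called *close to* (E). In it the value of $p_3$ at $B_1$ may have either sign.

## 5 Cycling of the FILO/LOFI algorithm

We begin with two lemmas that hold for every linear program.

**Lemma 5.1** *Let every variable outside a set $K$ be newer than every variable in $K$. Let $\tilde B$ be a basis that agrees with the current basis on $K$, and at which all variables outside $K$ have positive values. Then A2 either runs forever or reaches $\tilde B$ before any variable of $K$ moves.*

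**Proof.** Let $B$ agree with $\tilde B$ on $K$. Suppose that all variables outside $K$ are feasible at $B$. In the first identity of (2.2), the terms from $K$ vanish and all others are nonnegative. Hence $x(B)$ vanishes outside $\tilde B$. It follows that $x(B)=x(\tilde B)$, and positivity gives $B=\tilde B$.

So for $B\ne\tilde B$ the active variable $v$ lies outside $K$. If it had no candidate outside $K$, then (2.2) would give $x(\tilde B)_v<0$ for $v\in B$, or $s(\tilde B)_v<0$ for $v\notin B$. Both are impossible. Thus A2 makes another pivot outside $K$. Q.E.D.

**Lemma 5.2** *Let $v$ be nonbasic at the current basis $B$. Let $A\xi=\theta b$, with $\theta\in\{0,1\}$ and $\xi_v<0$. Suppose that every other nonbasic $j$ with $\xi_j\ne0$ is newer than $v$ and has $\xi_j>0$. Then:*

1. *$v$ is not the passive variable for an active variable $i$ with $\xi_i\ge0$;*
2. *$v$ is not the active variable if $c^T\xi\le\theta\,c^Tx(B)$.*

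**Proof.** If $v$ is passive, then $\bar a_{iv}<0$, and $\bar a_{ij}\ge0$ for all newer $j$. Hence $\xi_i=\theta x(B)_i-\sum_{j\notin B}\bar a_{ij}\xi_j<0$.

If $v$ is active, then $s(B)_v<0$ and all newer variables are feasible. Hence $c^T\xi-\theta c^Tx(B)=s(B)^T\xi>0$. Q.E.D.

For the example we require only the following of the tie-breaking.

**(τ)** The variables $p_j$ are preferred to $\hat w,\hat w^*$, and the variables $\hat e,\hat e^*$ are preferred to $a,a^*$.

This requirement is invariant under $\pi$. The smallest subscript rule satisfies it if $p_0,p_1,p_2,p_3,\hat e,\hat e^*$ are numbered first.

Write $u\prec v$ if $v$ is newer than $u$. We call the age order *prepared* if the following hold.

- **(H1)** $p_0\prec p_1\prec\{r_1,q_1\}\prec r_3\prec$ all remaining variables.
- **(H2)** Every variable other than $p_0,p_1,r_1,q_1,r_3,q_3,e^*$ is newer than $q_3$.
- **(H3)** Each of $\hat w,g,e,\hat e,q_0,q_2,r_0,r_2,p_2$ is newer than both $a$ and $a^*$.

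An initial list is prepared if, starting from the oldest, it begins with $p_0,p_1,r_1,q_1,r_3,q_3,a^*,a$.

**Lemma 5.3** *Apply A2 with (τ) to a program close to (E), starting at $O$ with a prepared order. Then A2 either runs forever or reaches $O^\pi$ with an order that is prepared after renaming by $\pi^{-1}$.*

**Proof.** Assume that the run is finite. We divide it into stages.

*Stage 1: $p_0$ enters and $p_2$ leaves.* At $O$ the active variable is $p_0$. By $D_1$, its candidates are $\hat w,a,a^*,q_1,p_1$ and possibly $q_3$. Conditions (H1)–(H3) select $\hat w$, and we reach $B_1$.

Here the active variable is $g$, or $p_3$ if the perturbation has made it infeasible. If it is $g$, then by $D_2$ the candidates are $p_2,q_1,p_1$, so $p_2$ leaves.

If it is $p_3$, then $p_2$ leaves by (4.7). This changes the reduced costs arbitrarily little and creates no new infeasible variable. Then $g$ enters and its newest candidate $p_3$ leaves. In both cases we reach $B_2=B_1\cup\{g\}\setminus\{p_2\}$.

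*Stage 2: from $B_2$ to $T$.* These two bases differ only within

$$U=\{q_0,q_2,r_0,r_2,e,\hat e\}.$$

Up to the final perturbation, the variables of $U$ satisfy

$$r_0=51\eta-50q_0-q_2,\qquad r_2=51\eta-q_0-50q_2,\qquad \hat e=e+\varepsilon(q_0+q_2-\eta). \tag{5.1}$$

With the nonbasic variables outside $U$ at zero, the objective has coefficients $(1,141,347)+O(\varepsilon)$ on $(q_0,q_2,e)$.

The equations (5.1) involve only $U$, so pivots within $U$ leave the other reduced costs unchanged. At the bases below, the other basic values differ from those at $T$ by $O(\eta)$. Thus the only infeasible variables outside $U$ are $a,q_1,p_1$, which are older than all of $U$.

Every entering active variable below has a direction that, after positive scaling, is $50D_4-D_3$ or $D_3$, up to $O(\varepsilon)$. Along these, $q$ decreases, so $\hat w^*$ increases. By Table 2, the only candidates outside $U$ are then $q_1$ and $p_1$. Hence A2 pivots within (5.1). We record only the basic members of $U$.

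At $\{q_0,q_2,\hat e\}$, the reduced costs of $r_0$ and $r_2$ tend to $91/2499$ and $-7049/2499$. So $r_2$ enters, and $q_2$ or $\hat e$ leaves. If $\hat e$ leaves, then

$$49q_2=-\eta+r_0+50(\hat e-e)/\varepsilon,$$

and the infeasible members of $U$ are $q_2$ and $e$. There are two possibilities.

- If $q_2$ is selected, its newest candidate $\hat e$ enters.
- If $e$ is selected, $q_2$ leaves. Now $e=\hat e-\varepsilon(\eta+49q_2-r_0)/50$ has negative value. So $e$ is selected again, and its newest candidate $\hat e$ enters.

In all cases we arrive at $\{q_0,r_2,\hat e\}$. Now $r_0$ enters, and $\hat e$ or $q_0$ leaves. If $q_0$ leaves, then $\hat e$ is negative and is exchanged with its newest candidate $q_0$. Either way we arrive at $\{q_0,r_0,r_2\}$.

Here the only infeasible member of $U$ is $e$. It enters, $q_0$ leaves, and the basis is $T$. At this moment

$$p_1\prec p_2\prec\{r_2,q_2\}\prec r_0\prec\{e,q_0\}. \tag{5.2}$$

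*Stage 3: the tie.* At $T$ the active variable is $a$. The only nonbasic variable newer than $\hat e$ is $q_0$, and by $D_3$ it is not a candidate. In the limit, a unit increase of $\hat e$ changes $a$ by $199/200$ and $g$ by $-1/200$. So $\hat e$ enters.

At the resulting basis $Q$ the limiting values include

$$g=\tfrac{37}{199},\qquad e=\hat e=96-g,\qquad p_0=-2(113-402g)<0,\qquad s_{\hat w}=-160.$$

The reduced cost of $a$ is positive. Those of $p_2,q_0,q_2$ have increased, because $D_2,D_3,D_4$ are positive at $a$. The values of $r_0,r_2$ are unchanged.

Thus every variable that has moved since the first pivot is feasible. The two variables $p_0$ and $\hat w$ of the first pivot are infeasible and tied. By (τ), *the variable $p_0$ moves at $Q$.*

*Stage 4: from $Q$ to $O^\pi$.* We apply Lemma 5.1 three times, using (4.6).

First let $K=\{p_1,r_1,q_1,r_3,q_3\}$, together with $e^*$ if it is not newer than $q_3$. These are the oldest variables and have not moved since $O$. So the run reaches $R$.

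Next let $K=\{p_1,r_1,q_1,r_3\}$. The run reaches $S$, where $r_3$ is selected by (H1).

Finally let $K=\{p_1\}$. The run reaches $O^\pi$.

In particular, $p_1$ stays basic throughout, and $q_1$ does not move before $r_3$ does.

*Stage 5: variables that stay in place.* We claim that, until $O^\pi$ is reached,

- $p_2,q_0,q_2$ do not move from $T$ on;
- $a$ does not move from $Q$ on;
- $a^*$ does not move from $R$ on.

Suppose that one of these variables $v$ does move. Let $B$ be the basis at which this first happens. We apply Lemma 5.2 with the following data.

| $v$ | $p_2$ | $q_0$ | $q_2$ | $a$ | $a^*$ |
|---|---|---|---|---|---|
| $\xi$ | $D_2$ | $D_3$ | $D_4$ | $x(T)$ | $x(R)+18D_5$ |
| $\theta$ | 0 | 0 | 0 | 1 | 1 |

By Tables 1–3 and (4.3), each $\xi$ is negative exactly at $v,p_1,q_1$. For the last vector, the entries at $w,\hat e^*,q_3$ tend to $1,4,3$.

Apart from $v$, the support of $\xi$ lies in $T$, or in $R$ in the last case. Any such variable that is nonbasic at $B$ has left the basis since then, and is newer than $v$.

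If $r_3$ has already moved at $S$, we modify $\xi$. Add $2\cdot10^5$ times the null vector whose only nonzero entries are $(r_3,q_1,q_3)=(1,1,50)$. This makes $\xi_{q_1}$ positive and raises the cost by $O(\eta)$. Moreover, $r_3$ is newer than $v$.

In either case the hypotheses of Lemma 5.2 hold. By Stage 4, $\xi$ is nonnegative at any basic active variable. So $v$ is not passive. Since $D_2,D_3,D_4$ have negative cost, also after the modification, none of $p_2,q_0,q_2$ is active.

Suppose that $v\in\{a,a^*\}$ is active, and that $R$ has been reached. All variables of $B\setminus R$ are newer than $v$, hence feasible. Since $R$ is dual feasible, (2.1) gives $c^Tx(B)\ge c^Tx(R)$. The limiting cost of $\xi$ is $-17871$ or $-574$, and that of $x(R)$ is $-520$. So $c^T\xi<c^Tx(B)$, contrary to Lemma 5.2.

Suppose finally that $a$ is active before $R$ is reached. Each variable of $B\setminus T$ is newer than $a$, or is its tied partner $\hat e$. By (τ), all of them are feasible. Since $T$ is dual feasible, $c^Tx(B)\ge c^Tx(T)=c^T\xi$. This again contradicts Lemma 5.2, and the claim is proved.

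The variables $r_0,r_2$ also stay in place from $T$ on. They are positive, and their rows contain only $q_0$ and $q_2$.

*Stage 6: the new order.* The variable $\hat e$ moves at $T$, and $p_0$ moves at $Q$. By Tables 1 and 3, every further variable outside

$$\{p_1,p_2,r_2,q_2,r_0,q_0,e\}$$

is basic at one of $T,R,S,O^\pi$ and nonbasic at another. So all variables outside this set move after $T$ is reached. By Stages 4 and 5, the members of the set do not, except possibly $e$. Together with (5.2), this gives the images of (H1) and (H2) under $\pi$.

Each of $\hat w^*,g^*,e^*,\hat e^*,q_1,q_3,r_1,r_3,p_3$ is basic at one of $R,S,O^\pi$ and nonbasic at another. These variables therefore move after $R$ is reached, whereas $a$ and $a^*$ do not. This is the image of (H3). Q.E.D.

**Proof of Theorem 3.1.** Choose a nondegenerate rational program sufficiently close to (E). This is possible because the degenerate pairs $(b,c)$ lie in finitely many hyperplanes. The program has an optimal solution, since $O$ is primal feasible and $O^\pi$ is dual feasible.

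Number the variables so that the smallest subscript rule satisfies (τ). Start at $O$ with a prepared initial list.

Algorithm A2 treats a program and its dual alike. Passing to the dual and renaming by $\pi^{-1}$ gives another program close to (E), and four such steps return to the original program. Hence Lemma 5.3 can be applied indefinitely, and the run never stops.

The next pivot is determined by the basis and the age order, which have finitely many possible values. So the run is eventually periodic. Q.E.D.

## 6 Finite variants

The following lemma is the four-case argument of [10], with the missing hypothesis made explicit.

**Lemma 6.1** *Consider any sequence of pivots in which the active variable is infeasible and the passive variable is one of its candidates. Let $v$ move at $B$ and next at $B'$. Let $U$ be the set of variables that move in these two pivots or between them. Then the following cannot both hold.*

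- *(a) At $B$, the set from which $v$ is selected contains no other member of $U$.*
- *(b) At $B'$, the set from which $v$ is selected contains no variable that moved strictly between the two pivots. If $v$ was active at $B$, this set also does not contain its partner in that pivot.*

**Proof.** By duality, assume that $v$ enters at $B$. Let $Y=s(B)$ if $v$ is active there. Otherwise let $Y=d(B,l)$, where $l$ is the active variable. Similarly, let $X=x(B')$ if $v$ is active at $B'$, and $X=p(B',r)$ if another variable $r$ is active. Then $Y_vX_v>0$.

Any other nonzero product $Y_jX_j$ has $j\in B'\setminus B$, $j=r$ or $j=l$. For $j\in B'\setminus B$, both factors are nonnegative by (a) and (b). For $j=r$, we have $X_r=1$, and $Y_r\ge0$ by (a). For $j=l$, we have $Y_l=1$ and $X_l\ge0$, because $l$ is nonbasic at $B'$ or has re-entered in between. Hence $Y^TX>0$.

This contradicts (2.2) unless $v$ is active both times. In that case (a) and (b) also give $x(B)_j\ge0$ and $s(B')_j\ge0$ for all $j\in B\setminus B'$. This contradicts the first identity of (2.2). Q.E.D.

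**Proof of Theorem 3.2.** For A2, regard the passive variable of each pivot as newer than the active one. Consider consecutive pivots involving $N$ variables, all of which have moved before. Let $v$ be the oldest of these at the start.

The first move of $v$ satisfies (a), and a second move would satisfy (b). So $v$ moves exactly once. The pivots before that move involve at most $N-1$ variables, and so do those after it. By induction, there are at most $2^N-1$ pivots.

Now cut the whole run before every pivot in which some variable moves for the first time. A piece by whose end $N$ variables have moved has at most $2^N$ pivots. Different pieces have different $N\le n$. So the total is less than $2^{n+1}$.

Suppose next that A3 runs forever. From some time on, only the set $V$ of variables that move infinitely often takes part. Choose $M$ larger than all move counts at that time. Consider the pivot after which all members of $V$ have first reached at least $M$ moves.

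Let $v$ be a variable that reaches $M$ moves in this pivot, taking the passive one if both do. Before the pivot, all other members of $V$ have larger counts, except possibly an active partner. So (a) holds.

A variable that moves afterwards has a count above $M$. So does the partner of $v$ if $v$ was active. Hence (b) holds at the next move of $v$, contrary to Lemma 6.1. Q.E.D.

## 7 Conclusions

The finiteness of criss-cross rules is usually explained by recursion: a variable is reconsidered only after the subproblem created by its move has been solved. Under the FILO/LOFI rule, the passive partner belongs to that subproblem. A tie lets the algorithm reconsider the active variable before the partner has been dealt with. Our example makes this happen to $p_0,p_1,p_2,p_3$ in turn, forever. Giving the passive variable the later time stamp prevents it.

We have not tried to minimize the example. We also do not decide finiteness for other uniform conventions, such as always preferring the active variable or always preferring the basic one. Our results concern finiteness, and do not settle the question in [10] of an implementable polynomial pivot algorithm.

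## References

[1] A. A. Akkeleş, L. Balogh and T. Illés, New variants of the criss-cross method for linearly constrained convex quadratic programming, *European Journal of Operational Research* 157 (2004) 74–86.

[2] R. G. Bland, New finite pivoting rules for the simplex method, *Mathematics of Operations Research* 2 (1977) 103–107.

[3] Y.-Y. Chang, Least index resolution of degeneracy in linear complementarity problems, Technical Report 79-14, Stanford University, 1979.

[4] A. Csizmadia, Finiteness of the criss-cross algorithm for the linear programming problem with s-monotone index selection rules, *Pure Mathematics and Applications* 30 (2022) 58–70.

[5] Z. Csizmadia, T. Illés and A. Nagy, The s-monotone index selection rules for pivot algorithms of linear programming, *European Journal of Operational Research* 221 (2012) 491–500.

[6] K. Fukuda and T. Terlaky, Criss-cross methods: a fresh view on pivot algorithms, *Mathematical Programming* 79 (1997) 369–395.

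[7] T. Terlaky, A convergent criss-cross method, *Optimization* 16 (1985) 683–690.

[8] Z. Wang, A finite conformal-elimination free algorithm over oriented matroid programming, *Chinese Annals of Mathematics* 8B (1987) 120–125.

[9] S. Zhang, On anti-cycling pivoting rules for the simplex method, *Operations Research Letters* 10 (1991) 189–192.

[10] S. Zhang, New variants of finite criss-cross pivot algorithms for linear programming, Econometric Institute Report 9707/A, Erasmus University Rotterdam, 1997; also *European Journal of Operational Research* 116 (1999) 607–614. Theorem and formula numbers refer to the report.

[11] S. Zionts, The criss-cross method for solving linear programming problems, *Management Science* 15 (1969) 426–445.
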